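# One penalty per constraint makes simulated annealing polynomial for matroid intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended duality gives each constraint its own penalty multiplier, in the expectation that small multipliers will close the duality gap and still leave a function that is easy to anneal. We prove this for M-convex objectives under cardinality constraints on disjoint classes, a setting that contains weighted matroid intersection. If every constraint either has a small multiplier or is violated with non-negligible probability, the Metropolis chain on the penalty function equilibrates from a warm start in polynomial time. The bound does not depend on the costs or the temperature.

A rule that raises multipliers with the observed violations, and lets them decay, maintains this condition under geometric cooling. On every feasible instance with integer costs, the resulting search returns an optimal solution with probability at least 1/2 after polynomially many steps. It also approximately samples the constrained Gibbs distribution. With a single common multiplier, annealing from a uniform start takes exponential time on an assignment problem under every adaptive schedule.

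**Keywords** Extended duality · Exact penalty · Simulated annealing · Matroid intersection · Lorentzian polynomials

## 1 Introduction

We consider the discrete nonlinear program

$$(P)\qquad \min_{S\in Y} f(S)\quad\text{subject to}\quad k_i(S):=|S\cap P_i|\le b_i,\quad i=1,\dots,m. \tag{1}$$

The nonempty classes $P_1,\dots,P_m$ partition a set $V$ of $n\ge2$ elements, the $b_i$ are nonnegative integers, and $Y$ is a family of $r$-element subsets of $V$ with $r\ge1$. We assume that $(P)$ is feasible, with optimal value $f^*$. We also assume that $f$, extended by $+\infty$ outside $Y$, is *M-convex*: for all $S,S'\in Y$ and $e\in S\setminus S'$, some $e'\in S'\setminus S$ satisfies

$$f(S-e+e')+f(S'+e-e')\le f(S)+f(S'). \tag{2}$$

A linear cost on the bases of a matroid is an example [13].

Problem $(P)$ contains weighted matroid intersection. Given two matroids of equal rank on one ground set, let $Y$ consist of the bases of the direct sum of the first with the dual of the second. Let each class consist of the two copies of an element, with $b_i=1$. The feasible sets then correspond to common bases. Assignments, arborescences and rainbow spanning trees are special cases.

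Chen and Chen [6] treat constrained problems through the $\ell_1^m$-penalty function, which for $(P)$ is

$$L(S,\beta)=f(S)+\beta^{\mathsf T}v(S),\qquad v_i(S)=(k_i(S)-b_i)^+,\qquad \beta\ge0. \tag{3}$$

Their extended duality search (EDS) minimizes $L$ by simulated annealing, raises the multipliers of violated constraints, and occasionally scales the multipliers down. It clearly outperforms a single multiplier in their experiments, and they attribute this to a smoother search terrain.

That explanation leaves three questions. First, do small multipliers provably make annealing fast? Second, can such multipliers be found from observed violations alone? Third, could a well-scheduled single multiplier do as well?

In this paper, we answer all three for $(P)$.

1. If no constraint is over-penalized, in the sense of Definition 3.2, the Metropolis chain on $L$ equilibrates from a warm start in polynomial time at every temperature (Theorem 3.1 and Corollary 3.1).
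2. A variant of EDS stays near equilibrium under geometric cooling. For integer costs with range at most $\Delta$, it solves $(P)$ with probability at least $1/2$ in a number of steps polynomial in $n$ and $\log\Delta$ (Theorem 4.1).
3. With a single multiplier and a uniform start, annealing can need $2^{\Omega(n)}$ steps to visit a feasible point, whatever the schedule (Theorem 3.2).

Specialized algorithms already solve $(P)$ in polynomial time [13]. Our subject is the generic method, which sees only objective values and violations. The polynomials we obtain have high degree, and we make no claim about practical speed.

## 2 Related previous work

### 2.1 Exact penalties and their updates

Dolgopolik [7] studies exactness and adaptive updates for vector penalties, with the penalized subproblems solved globally. Alessandroni et al. [1] study how to choose one weight so that a Gibbs distribution is mostly feasible. Raising the weights of violated constraints during local search goes back at least to Morris [12]. Wah, Chen and Wang [17] prove asymptotic convergence of constrained annealing. These works do not give a polynomial bound on the time needed to reach equilibrium.

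Auction algorithms [4] solve assignment problems by raising prices, but they do not sample a Gibbs distribution. Proposition 3.1 below is the penalty form of the known description of minimal market-clearing prices [8].

### 2.2 Annealing and sampling

Sasaki and Hajek [16] proved that annealing can take exponential time to find a maximum matching. Theorem 3.2 uses their idea of an entropic drift. Jerrum and Sinclair [10] obtained polynomial bounds for approximately maximum matchings. Jerrum, Sinclair and Vigoda [11] sample bipartite perfect matchings by confining a chain to states with at most one pair of defects and learning a weight for each pair.

Anari et al. [2] sample the bases of one matroid, and [3] approximates the number of common bases of two matroids within a factor $2^{O(r)}$. We recall that a 2026 OpenAI preprint [14] gives a fully polynomial randomized approximation scheme for common bases. As we remember it, it uses weights on pairs of defects and flows built from the signatures of quadratic forms. We have not been able to check that text and use no result from it. The idea of Lemmas 3.1 and 3.2 should be credited to it, and we claim no priority for counting or sampling common bases.

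Our chain differs from chains with pair weights. It moves on all of $Y$, and its only parameters besides the temperature are $m$ nonnegative multipliers. Chains with pair weights can create a deficit and an excess together wherever a change is needed. Function (3) gives no reward for a deficit, so deficits can be exponentially rare. An excess may have to arrive from a distant class, and conditioning on coordinates can block its route. Lemma 3.3, which transports the second moment of a conditional expectation, is the step that overcomes this.

Theorem 3.1 is a weak Poincaré inequality [15]. Such inequalities were used to analyze annealing in [9].

## 3 Theory of lean penalties

We first define the condition on the multipliers. We then prove transport estimates for general Lorentzian polynomials and apply them to (3).

### 3.1 Gibbs distributions and lean penalties

**Definition 3.1** (Metropolis chain) At temperature $T>0$, the Gibbs distribution on $Y$ is $\pi(S)=\pi_{T,\beta}(S)\propto e^{-L(S,\beta)/T}$. A step of the chain $\mathsf P$ does nothing with probability $1/2$. Otherwise it draws $(e,e')\in V^2$ uniformly. If $e\in S$, $e'\notin S$ and $S'=S-e+e'\in Y$, it moves to $S'$ with probability $\min\{1,\pi(S')/\pi(S)\}$.

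For $F:Y\to\mathbb R$, define

$$\mathcal D(F)=\sum_{\{S,S'\}:\,|S\setminus S'|=1}\min\{\pi(S),\pi(S')\}\,(F(S)-F(S'))^2=2n^2\langle F,(I-\mathsf P)F\rangle_\pi. \tag{4}$$

**Definition 3.2** (Lean penalties) Let $0<\rho\le1$. A vector $\beta\ge0$ is *$\rho$-lean* at temperature $T$ if, for every $i$,

$$e^{-\beta_i/T}\ge\rho\qquad\text{or}\qquad\pi(v_i>0)\ge\rho.$$

This is an approximate form of complementary slackness. Since $\rho$ can be much smaller than $1/m$, it allows $\pi$ to be mostly feasible.

### 3.2 Transport estimates

Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients. We use four facts from Brändén and Huh [5], writing $x^S=\prod_{e\in S}x_e$.

- **(L1)** If $\varphi$ is M-convex, then $\sum_Se^{-\varphi(S)}x^S$ is Lorentzian.
- **(L2)** The class is closed under products, derivatives in nonnegative directions, and nonnegative linear substitutions.
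- **(L3)** A Lorentzian quadratic form has at most one positive eigenvalue.
- **(L4)** Every Lorentzian polynomial is a limit of Lorentzian polynomials whose coefficients are all positive. The multiaffine part of a Lorentzian polynomial is Lorentzian.

Let $V_0=V\cup\{0\}$, where $0$ is a new symbol. For $A\subseteq V$, we write $A+s$ and $A-s$ for adding and deleting $s$, with $A\pm0=A$.

Throughout this subsection, $p$ is a multiaffine Lorentzian polynomial of degree $n+1$ in the variables $y_0$ and $x_e,y_e$ ($e\in V$). **We assume that all its multiaffine coefficients are positive.** This assumption is removed at the end of the subsection.

Put $X_0=y_0$, and $X_s=x_sy_s$ for $s\in V$. For distinct $s,t\in V_0$ and $j\in V$, define

- $z_s(A)$, for $A\subseteq V-s$, as the coefficient of $X_s\,x^Ay^{V\setminus(A+s)}$;
- $q^j_{st}(A)$, for $A\subseteq V\setminus\{s,t,j\}$, as the coefficient of $X_sX_t\,x^Ay^{V\setminus(A+s+t+j)}$.

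A *node* is a pair $\nu=(U,B)$ with $B\subseteq U\subseteq V$, and $U$ is its *level*. For $j\notin U$, set

$$z_s^\nu=\sum_{A\cap U=B-s}z_s(A),\qquad q^{j,\nu}_{st}=\sum_{A\cap U=B-s-t}q^j_{st}(A).$$

At the *root* $(\emptyset,\emptyset)$ we denote these sums by $Z_s$ and $Q^j_{st}$. For a function $G_s$ on the subsets of $V-s$, let $\bar G_s^\nu$ be its mean over the sets in the first sum, with weights $z_s(A)$.

Splitting $\nu$ at $j\notin U$ produces the children $\nu_0=(U+j,B)$ and $\nu_1=(U+j,B+j)$. The definitions give the following *splitting rule* for the quantities $z_s^\nu$, $z_s^\nu\bar G_s^\nu$ and $q^{l,\nu}_{st}$ with $l\ne j$:

- if $j$ is not a subscript, the parent's value is the sum of the children's values;
- if $j$ is a subscript, the parent and both children have the same value.

For $h\in\mathbb R^{V_0}$, write $q^{j,\nu}(h)=\sum_{\{s,t\}\subseteq V_0\setminus\{j\}}q^{j,\nu}_{st}h_sh_t$, where the sum is over unordered pairs of distinct indices.

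**Lemma 3.1** *Split $\nu$ at $j$, and let $a_c=\sum_{s\ne j}h_sz_s^{\nu_c}$ for $c=0,1$. Then $z_j^\nu\,q^{j,\nu}(h)\le a_0a_1$. In particular,*

$$Z_jQ^j_{st}\le Z_sZ_t. \tag{5}$$

*Proof* Transform $p$ as follows, and rename $y_0$ as $\tau_0$.

- For $e\in B$, apply $\partial_{x_e}$ and set $y_e=\tau_e$.
- For $e\in U\setminus B$, apply $\partial_{y_e}$ and set $x_e=\tau_e$.
- For $e\notin U+j$, apply $\partial_{x_e}+\partial_{y_e}$ and set $x_e=y_e=\tau_e/2$.

By (L2), these $n-1$ derivatives leave the Lorentzian quadratic

$$z_j^\nu x_jy_j+\sum_{s\ne j}\big(z_s^{\nu_1}x_j+z_s^{\nu_0}y_j\big)\tau_s+q^{j,\nu}(\tau).$$

Substituting $\tau=\lambda h$ for a scalar $\lambda$ gives

$$z_j^\nu\Big(x_j+\frac{a_0\lambda}{z_j^\nu}\Big)\Big(y_j+\frac{a_1\lambda}{z_j^\nu}\Big)+\Big(q^{j,\nu}(h)-\frac{a_0a_1}{z_j^\nu}\Big)\lambda^2.$$

The first term already contributes a positive eigenvalue. By (L3), the last coefficient is therefore nonpositive.

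For (5), work at the root with $h_s=Z_t$, $h_t=Z_s$ and all other entries zero, and use $a_0a_1\le(a_0+a_1)^2/4=Z_s^2Z_t^2$. □

For $s\ne t$, define

$$R^\nu_{st}=z_s^\nu+z_t^\nu+2\sum_{j\in V\setminus(U+s+t)}q^{j,\nu}_{st}.$$

**Lemma 3.2** *Let $\nu=(U,B)$, $U\subseteq U'$ and $s\ne t$. The descendants $\sigma$ of $\nu$ at level $U'$ can be given vectors $d^\sigma\in\mathbb R^{V_0}$, each with sum zero, such that for every family of functions $(G_u)_{u\in V_0}$,*

$$\bar G_s^\nu-\bar G_t^\nu=\sum_\sigma\sum_ud_u^\sigma\,\bar G_u^\sigma,\qquad\text{and}\qquad\sum_\sigma\sum_u\frac{(d_u^\sigma)^2}{z_u^\sigma}\le\frac{R^\nu_{st}}{z_s^\nu z_t^\nu}. \tag{6}$$

*Proof* We split at the elements of $U'\setminus U$ in turn. At each node we maintain a vector $h$ with $\sum_uh_uz_u=0$, omitting node superscripts. At $\nu$, take $h_s=1/z_s$, $h_t=-1/z_t$ and all other entries zero.

When a node is split at $j$, child $c$ inherits $h$, except that $h_j$ is replaced by $h_j^c=-a_c/z_j$. Each child then satisfies the zero-sum condition. The parent's condition gives $h_j^0+h_j^1=h_j$.

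By the splitting rule, $\sum_uh_uz_u\bar G_u$ at the parent equals the sum of its values at the children. The same holds for $q^l(h)$ with $l\ne j$. Indeed, in a term without the subscript $j$ the coefficient splits, and in a term with it the factor $h_j$ splits.

The children's values of $\sum_uh_u^2z_u$ add up to

$$\sum_{u\ne j}h_u^2z_u+\frac{a_0^2+a_1^2}{z_j}=\sum_uh_u^2z_u-\frac{2a_0a_1}{z_j}\le\sum_uh_u^2z_u-2q^j(h),$$

by Lemma 3.1. Hence a split does not increase the total, over the current nodes, of

$$\sum_uh_u^2z_u-2\sum_{l\in U'\setminus U\text{ not yet split}}q^l(h).$$

Its initial value is at most $R^\nu_{st}/(z_s^\nu z_t^\nu)$. Taking $d_u=h_uz_u$ at level $U'$ proves (6). □

Now fix $F:2^V\to[0,1]$ and put $F_s(A)=F(A+s)$. Define

$$W_B=\min_{c\in\mathbb R}\sum_{s\in V_0}z_s(B-s)\,(F(B+s)-c)^2,\qquad W=\sum_{B\subseteq V}W_B.$$

Let $\mathbb E_s$ denote expectation when $A$ has probability $z_s(A)/Z_s$, and let

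$$\Psi_s(U)=\mathbb E_s\Big[\big(\mathbb E_s[F_s\mid A\cap U]\big)^2\Big].$$

Finally, let $R$ be the largest of the values $R_{st}$ at the root.

**Lemma 3.3** *For all $U\subseteq V$ and $e\in V$,*

$$|\Psi_0(U)-\Psi_e(U)|\le\sqrt2\,n(n+1)\,\frac{R^{3/4}W^{1/4}}{\sqrt{Z_0Z_e}}. \tag{7}$$

*Proof* For a node $\nu$ at level $U$, let $W^\nu$ be the sum of $W_B$ over its descendants $(V,B)$. Apply Lemma 3.2 to $\nu$ with $U'=V$. Each $d^\sigma$ sums to zero, so the minimizing constant in $W_B$ can be subtracted at each descendant. The Cauchy–Schwarz inequality gives

$$(\bar F_s^\nu-\bar F_t^\nu)^2\le\frac{R^\nu_{st}W^\nu}{z_s^\nu z_t^\nu}. \tag{8}$$

Next apply Lemma 3.2 at the root, with the indices $0,e$, the level $U'=U$, and $G_s=(\mathbb E_s[F_s\mid A\cap U])^2$. At level $U$ we have $\bar G_s^\nu=(\bar F_s^\nu)^2$. Therefore

$$\Psi_0(U)-\Psi_e(U)=\sum_\nu\sum_sd_s^\nu(\bar F_s^\nu)^2,\qquad\sum_\nu\sum_s\frac{(d_s^\nu)^2}{z_s^\nu}\le\frac R{Z_0Z_e}. \tag{9}$$

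A nonzero vector $d$ with sum zero satisfies, for every $g$,

$$\Big|\sum_sd_sg_s\Big|=\Big|\sum_{s,t}\frac{d_s^+d_t^-}{\sum_ud_u^+}(g_s-g_t)\Big|\le\sum_{\{s,t\}}\sqrt{|d_sd_t|}\;|g_s-g_t|.$$

Also $|a^2-a'^2|\le2|a-a'|^{1/2}$ for $a,a'\in[0,1]$. Combining these facts with (8), we get

$$|\Psi_0(U)-\Psi_e(U)|\le2\sum_{\{s,t\}}\sum_\nu\left(\frac{(d_s^\nu)^2}{z_s^\nu}\cdot\frac{(d_t^\nu)^2}{z_t^\nu}\cdot R^\nu_{st}\cdot W^\nu\right)^{1/4}.$$

We have $\sum_\nu W^\nu=W$. Each coefficient in $R_{st}$ occurs in at most four nodes of a level, so $\sum_\nu R^\nu_{st}\le4R$. By Hölder's inequality and (9), each inner sum is at most $(R/(Z_0Z_e))^{1/2}(4RW)^{1/4}$. There are $n(n+1)/2$ pairs, which proves (7). □

By (L4), every multiaffine Lorentzian $p$ is a limit of ones with positive multiaffine coefficients. Both sides of (5) are continuous in the coefficients. So are both sides of (7) wherever $Z_0Z_e>0$, because $F$ is bounded. Hence (5) holds without the positivity assumption, and so does (7) when $Z_0Z_e>0$.

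### 3.3 Equilibration under lean penalties

We now encode the penalty function in such a polynomial. Extend $\pi$ by zero outside $Y$, and for $S,C\subseteq V$ put

$$\psi(C)=\frac1T\sum_i\beta_i\min\{k_i(C),b_i\},\qquad\omega(S,C)=\pi(S)\,e^{\psi(C)-\psi(S)}.$$

Define

$$p=\Big(\sum_{S\in Y}\pi(S)e^{-\psi(S)}x^S\Big)\Big(\sum_{|C|\in\{r-1,r\}}e^{\psi(C)}\,y^{V\setminus C}\,y_0^{|C|-r+1}\Big). \tag{10}$$

This polynomial is multiaffine of degree $n+1$. The coefficients of its first factor are proportional to $\exp(-(f(S)+\beta^{\mathsf T}k(S))/T)$. Adding a linear function preserves (2), so this factor is Lorentzian by (L1).

The second factor is supported on all $(n-r+1)$-subsets of $V_0$. The negative logarithm of its coefficient is a sum of convex functions of the class counts, where $\{0\}$ is one more class. Such a function satisfies (2). Indeed, if $S'\setminus S$ meets the class of $e$, an exchange within that class changes nothing. Otherwise $S$ has more elements than $S'$ in that class, and fewer in some other class. An exchange between these two classes does not increase the sum, by convexity. Thus $p$ is Lorentzian by (L1) and (L2).

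Its coefficients are $z_s(A)=\omega(A+s,A)$ and $q^j_{st}(A)=\omega(A+s+t,A+j)$. Hence $Z_0=1$, and $\mathbb E_0$ is expectation under $\pi$. For $e\in P_i$,

$$Z_e=\pi(e\in S,\,v_i>0)+e^{-\beta_i/T}\,\pi(e\in S,\,v_i=0)\le1, \tag{11}$$

and

$$Q^j_{st}=\sum_{S:\ s,t\in S\cup\{0\},\ j\notin S}\pi(S)\,e^{\psi(S-s-t+j)-\psi(S)}. \tag{12}$$

**Lemma 3.4** *Let $\beta$ be $\rho$-lean and $\kappa=n^2/\rho$. Then $Q^j_{st}\le\kappa$ for all distinct $s,t,j$, and $\pi(e\in S)\le\kappa Z_e$ for all $e\in V$.*

*Proof* Fix a class $P_i$ and let $j,e\in P_i$. If $e^{-\beta_i/T}\ge\rho$, both claims follow directly from (11) and (12), since $\psi$ is nondecreasing.

Otherwise $\pi(v_i>0)\ge\rho$. Let $J=\{l\in P_i:Z_l\ge\rho/n\}$. By (11), the probability that $v_i>0$ and $S$ meets $P_i\setminus J$ is less than $\rho$. Some violating set therefore has $S\cap P_i\subseteq J$, so $|J|>b_i$. Consequently, *every $S$ with $v_i(S)=0$ misses an element of $J$.*

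Consider a term of (12). If $v_i(S)>0$, it is at most $\pi(S)$, because $\psi(S-s-t+j)\le\psi(S+j)=\psi(S)$. If $v_i(S)=0$, the same term occurs in $Q^l_{st}$ for any $l\in J\setminus S$. By (5),

$$Q^j_{st}\le1+\sum_{l\in J\setminus\{s,t\}}\frac{Z_sZ_t}{Z_l}\le1+\frac{(n-1)n}\rho\le\kappa.$$

For $l\in J-e$, (12) and (5) give $\pi(e\in S,\,l\notin S)=Q^l_{0e}\le nZ_e/\rho$. Separating the cases $v_i>0$ and $v_i=0$, we obtain $\pi(e\in S)\le Z_e+(n-1)nZ_e/\rho\le\kappa Z_e$. □

**Theorem 3.1** (Lean penalties create no bottleneck between large sets) *Consider $(P)$, and let $\beta$ be $\rho$-lean at temperature $T$. Then every $F:Y\to[0,1]$ satisfies*

$$\operatorname{Var}_\pi F\le\frac{4n^5}\rho\,\mathcal D(F)^{1/6}. \tag{13}$$

*Proof* Extend $F$ by zero outside $Y$ and use the polynomial (10).

*Part (a).* We show that $W\le\mathcal D(F)$. Since $z_s(B-s)\le\pi(B+s)$, only sets $B$ of size $r$ or $r-1$ contribute. If $|B|=r$, every term of positive weight has the value $F(B)$, so $W_B=0$.

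If $|B|=r-1$, take $c=F(B+s^*)$, where $s^*$ maximizes $\pi(B+s)$. Then $W_B$ is at most the sum of those terms of (4) with $S\cap S'=B$. Summing over $B$ proves the claim.

*Part (b).* For $e\notin U$, we bound $I=\Psi_0(U+e)-\Psi_0(U)$. Let $\theta=\pi(e\in S\mid S\cap U)$. Conditionally on $S\cap U$, the variable $\mathbb E_\pi[F\mid S\cap(U+e)]$ takes two values in $[0,1]$, with probabilities $\theta$ and $1-\theta$. Its expected conditional variance is $I$. Thus

$$0\le I\le\mathbb E_\pi\theta=\pi(e\in S)\le\kappa Z_e. \tag{14}$$

In particular, we may assume $Z_e>0$.

Under $\mathbb E_e$, the set $A$ never contains $e$. Revealing that coordinate gives no information, so

$$\Psi_e(U+e)=\Psi_e(U).$$

Lemma 3.4 gives $R\le2n\kappa$. Applying (7) at both $U$ and $U+e$, and using $n+1\le3n/2$, we find

$$I\le8n^3\kappa\,Z_e^{-1/2}\,W^{1/4}. \tag{15}$$

Multiplying (14) by the square of (15) eliminates $Z_e$ and yields $I\le4n^2\kappa W^{1/6}$.

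*Part (c).* We have $\operatorname{Var}_\pi F=\Psi_0(V)-\Psi_0(\emptyset)$. This is a sum of $n$ increments of the kind bounded in part (b). Part (a) now gives (13). □

Call a distribution $\mu$ *$M$-warm* if $\sum_S\mu(S)^2/\pi(S)\le M$.

**Corollary 3.1** *Let $\beta$ be $\rho$-lean at temperature $T$. Run $N$ Metropolis steps from an $M$-warm distribution, and let $\bar v$ be the average of $v$ over the $N$ resulting states. If $N$ exceeds a fixed polynomial in $n,M,1/\rho,1/\delta'$, then the final distribution is within total variation distance $\delta'$ of $\pi$, and $\mathbb E\|\bar v-\mathbb E_\pi v\|_1\le\delta'$.*

*Proof* The chain is reversible, with spectrum in $[0,1]$. For $F:Y\to[0,1]$ and $\tau\ge1$, (4) gives

$$\mathcal D(\mathsf P^\tau F)\le2n^2\max_{0\le\lambda\le1}\lambda^{2\tau}(1-\lambda)\le n^2/\tau.$$

By (13), $\mathsf P^\tau F$ has standard deviation at most $\chi\tau^{-1/12}$ under $\pi$, where $\chi=(4n^5/\rho)^{1/2}n^{1/6}$. Taking $F$ to be an indicator and applying Cauchy–Schwarz bounds the distance by $\sqrt M\chi N^{-1/12}$.

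Now take $F=v_i/n$. In the stationary chain, its covariance at lag $\tau$ is at most $\chi\tau^{-1/12}$. Its average over $N$ steps thus has variance at most $4\chi N^{-1/12}$. Passing to the warm start by Cauchy–Schwarz and summing over $i$ gives $\mathbb E\|\bar v-\mathbb E_\pi v\|_1\le2n^2\sqrt{M\chi}\,N^{-1/24}$. □

### 3.4 Illustrative examples

In both examples, each agent selects one resource. The set $V$ consists of the permitted agent–resource pairs, there is one class per resource, and $f=0$.

*Example 3.1* Two agents choose between two resources of capacity one. Let $\beta=(c,c)$ and $\theta=e^{-c/T}$. This vector is $\rho$-lean exactly when $\theta\ge\rho$. The indicator of one feasible assignment has variance at least $3/16$ and $\mathcal D\le\theta$. Hence the factor in (13) must grow polynomially in $1/\rho$.

For the vector to be $\rho$-lean and give feasibility probability at least $5/8$, we need $T\ln(5/3)\le c\le T\ln(1/\rho)$. Keeping both properties during cooling therefore requires lowering $c$.

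*Example 3.2* Take resources $0,\dots,\ell$, where $\ell\ge2$. Resource $0$ has capacity zero, and the others have capacity ten. For each $i=1,\dots,\ell$, a group of ten agents chooses between resources $i-1$ and $i$. Thus $n=20\ell$.

**Theorem 3.2** (Failure of a single multiplier) *On Example 3.2, run the Metropolis chain from a uniformly random assignment with $\beta=(c,\dots,c)$. Before each step, let $c\ge0$ and $T>0$ be chosen as arbitrary functions of the history. The probability of visiting a feasible point within $N$ steps is at most $(N+1)2^{-n/40}$.*

*Proof* Let $x_i$ count the agents of group $i$ that choose resource $i-1$, and put $x_0=x_{\ell+1}=0$. The total violation is $\sum_{i=0}^\ell(x_{i+1}-x_i)^+$. The state is feasible exactly when $H=|\{i:x_i>0\}|$ is zero.

Changing $x_i$ from $0$ to $1$ changes the violation by one minus the number of nonzero neighbors of $i$. Moves that raise the violation by one are accepted with probability $\theta=e^{-c/T}$.

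Suppose $0<H\le\ell/2$. Let $a\ge1$ count the zero sites in $\{1,\dots,\ell\}$ that have a nonzero neighbor. At most $2a+2\le4a$ nonzero sites have a zero neighbor. In units of $1/(2n^2)$,

$$\Pr(H\text{ rises})\ge10\max\{a,\theta\ell/2\},\qquad\Pr(H\text{ falls})\le4a+\theta\ell/2.$$

The first probability is at least twice the second, so $2^{-H}$ does not increase in expectation.

When $H>\ell/2$, one step increases $2^{-H}$ by at most $2^{-\ell/2}$. Initially $\mathbb E2^{-H}=(1/2+2^{-11})^\ell\le2^{-\ell/2}$. For the process stopped at $H=0$, we therefore have $\mathbb E2^{-H}\le(N+1)2^{-\ell/2}$ after $N$ steps. This bounds the probability of having stopped. □

### 3.5 The least exact penalty vector

For integer vectors $a\ge b$, let $\phi(a)=\min\{f(S):k(S)\le a\}$. Put $\beta_i^*=\phi(b)-\phi(b+\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector.

**Proposition 3.1** *For $\beta\ge0$, we have $\min_{S\in Y}L(S,\beta)=f^*$ if and only if $\beta\ge\beta^*$.*

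*Proof* A set attaining $\phi(b+\mathbf e_i)$ has $L\le f^*-\beta_i^*+\beta_i$. This proves necessity.

For sufficiency, we show that $\phi(a+\mathbf e_i)\ge\phi(a)-\beta_i^*$ for all $a\ge b$. Consider triples $(S,S',j)$ with

$$k(S)\le a+\mathbf e_j,\qquad k(S')\le b+\mathbf e_i-\mathbf e_j,\qquad f(S)+f(S')\le\phi(a+\mathbf e_i)+\phi(b).$$

One exists with $j=i$. Choose one that minimizes $|S\setminus S'|$.

If $k_j(S)>a_j$, then $k_j(S)>k_j(S')$, so there is $e\in(S\setminus S')\cap P_j$. The exchange (2), with $j$ replaced by the class of $e'$, gives a triple with a smaller difference. This is a contradiction, so $k(S)\le a$. Hence $\phi(a)+\phi(b+\mathbf e_i)\le\phi(a+\mathbf e_i)+\phi(b)$, as claimed.

Iterating gives $f(S)\ge\phi(b+v(S))\ge f^*-\beta^{*\mathsf T}v(S)$ for every $S\in Y$. □

## 4 Algorithmic results

### 4.1 Annealed extended duality search

The search receives a bound $\Delta>0$ on $\max_Yf-\min_Yf$, a final temperature $T_{\min}\in(0,\Delta]$, and an error $\delta\in(0,1)$. It uses the constants

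$$\varepsilon_*=\frac1{4n},\qquad\xi=\frac1{100n^3},\qquad K=2^{17}n^8,\qquad\gamma=\frac1{128Kn^2}.$$

Each *stage* has a temperature $T$ and a target violation $\varepsilon$. The first stage is $(T,\varepsilon)=(\Delta,n)$. Successive stages replace $\varepsilon$ by $\max\{\varepsilon-\xi,\varepsilon_*\}$ until $\varepsilon=\varepsilon_*$. They then replace $T$ by $\max\{T/(1+\xi),T_{\min}\}$ until $T=T_{\min}$. Figure 1 gives the procedure, with $N$ chosen in the proof of Theorem 4.1.

```
procedure Annealed_EDS
1. β ← 0;  S ← a uniformly random member of Y
2. for each stage (T, ε), repeat K rounds of:
3.     advance S by N Metropolis steps for L(·, β) at temperature T
4.     v̄ ← average violation vector over these steps
5.     draw ζ uniformly from [ε − γ, ε + γ]^m
6.     β ← max(0, β + (T/n²)(v̄ − ζ)), componentwise
7. return S and β
```

**Fig. 1** The annealed search

As in EDS, multipliers grow in proportion to violations. Unlike EDS, the search follows one continuous annealing trajectory, and its scale-down is additive. We assume exact arithmetic. The family $Y$ consists of the bases of a matroid, so given any one member, the walk of [2] implements line 1 in polynomial time with exponentially small error.

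### 4.2 Analysis of the search

For a stage $(T,\varepsilon)$, define

$$\Phi(\beta)=T\ln\sum_{S\in Y}e^{-L(S,\beta)/T}+\varepsilon\sum_i\beta_i.$$

Its gradient is $\varepsilon\mathbf 1-\mathbb E_\pi v$. Its Hessian $\operatorname{Cov}_\pi(v)/T$ lies between $0$ and $(n^2/T)I$, because $\|v\|_1\le n$. The projected gradient map $\Gamma\beta=(\beta-(T/n^2)\nabla\Phi(\beta))^+$ is therefore nonexpansive. It satisfies the standard descent inequality

$$\Phi(\Gamma\beta)\le\Phi(\beta)-\frac T{2n^2}\|\operatorname{res}(\beta)\|_2^2, \tag{16}$$

where $\operatorname{res}(\beta)=(n^2/T)(\beta-\Gamma\beta)$. Explicitly,

$$\operatorname{res}_i(\beta)=\min\{n^2\beta_i/T,\ \varepsilon-\mathbb E_\pi v_i\}. \tag{17}$$

Call $\beta\ge0$ *balanced* for the stage if $\|\operatorname{res}(\beta)\|_2\le\varepsilon_*/2$.

**Lemma 4.1** *A balanced $\beta$ is $1/(8n^2)$-lean and satisfies $\|\beta-\beta^*\|_\infty\le3n^2T$. If $\varepsilon=\varepsilon_*$, then also $\pi(v=0)\ge5/8$.*

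*Proof* By (17), for each $i$ either $\beta_i\le T$ or $\mathbb E_\pi v_i\ge\varepsilon_*/2$. In the latter case $\pi(v_i>0)\ge1/(8n^2)$. This proves leanness. If $\varepsilon=\varepsilon_*$, then (17) also gives $\mathbb E_\pi v_i\le3/(8n)$, so $\pi(v=0)\ge5/8$.

We next show that $\beta_i\ge\beta_i^*-nT$. This is clear if $\beta_i^*=0$, or if $T=\Delta$, since $\beta_i^*\le\Delta$. Otherwise $\varepsilon=\varepsilon_*$, and some $S$ has $v(S)=\mathbf e_i$ and $f(S)=f^*-\beta_i^*$. For an optimal set $S^*$, we have $\pi(S)\le\pi(v=0)\le2^n\pi(S^*)$. Taking logarithms gives the bound.

For the upper bound, we may assume $\beta_i>\max\{T,\beta_i^*\}$. Then some $S$ with $v_i(S)\ge1$ has $\pi(S)\ge2^{-n}/(8n^2)$. Comparing with $\pi(S^*)\le1$ gives $L(S,\beta)\le f^*+3nT$. By Proposition 3.1 and the lower bounds just proved,

$$L(S,\beta)\ge f^*+(\beta-\beta^*)^{\mathsf T}v(S)\ge f^*+\beta_i-\beta_i^*-n^2T.$$

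Thus $\beta_i-\beta_i^*\le(n^2+3n)T\le3n^2T$. □

The *ideal search* is Fig. 1 with $\bar v$ replaced by $\mathbb E_\pi v$ in line 6.

**Lemma 4.2** *In the ideal search, for every outcome of the draws $\zeta$, all multiplier vectors are balanced for their stages. Moreover, each round's Gibbs distribution is $2e^6$-warm for that of the next round.*

*Proof* We show by induction that each stage begins with residual norm at most $\varepsilon_*/4$. In the first stage, $\operatorname{res}(0)=0$.

*Part (a): within a stage.* Let $\beta^0$ be the initial vector. By nonexpansiveness, the residual norms of $\Gamma^\tau\beta^0$ do not increase with $\tau$, so these vectors are all balanced. Since $\|\nabla\Phi\|_1\le2n^2$, Lemma 4.1 gives $\Phi(\beta^0)-\Phi(\Gamma^K\beta^0)\le12n^4T$. By (16),

$$\|\operatorname{res}(\Gamma^K\beta^0)\|_2\le(24n^6/K)^{1/2}\le\varepsilon_*/16.$$

Replacing $\varepsilon\mathbf 1$ by the draws $\zeta$ moves each of the first $K$ iterates by at most $K(T/n^2)\sqrt n\,\gamma$. The residual is $(2n^2/T)$-Lipschitz, so it changes by at most $2K\sqrt n\,\gamma\le\varepsilon_*/16$. Thus all iterates are balanced, and the last has residual norm at most $\varepsilon_*/8$.

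*Part (b): between stages.* Lowering $\varepsilon$ changes the residual by at most $\sqrt n\,\xi\le\varepsilon_*/8$.

Lowering $T$ replaces $\pi$ by $\pi'\propto\pi^{1+\xi'}$ for some $\xi'\le\xi$. Since $\sum_S\pi(S)^{1+\xi'}\ge2^{-n\xi}$, we have $\pi'\le2^{n\xi}\pi$. The total variation distance is therefore at most $n\xi$. By (17), the new residual norm is at most $(1+\xi)\varepsilon_*/8+2n^2\xi\le\varepsilon_*/4$. This completes the induction.

*Part (c): warmness.* An update of $\beta$ changes $L/T$ by at most $(n+1)/n\le3/2$. It thus changes each probability by a factor of at most $e^3$. A temperature change satisfies

$$\sum_S\frac{\pi(S)^2}{\pi'(S)}=\sum_S\pi(S)^{1-\xi'}\sum_S\pi(S)^{1+\xi'}\le2^{n\xi}\le2.$$

Together these give warmness $2e^6$. □

**Theorem 4.1** (Polynomial-time annealing) *For every feasible instance of $(P)$ with M-convex $f$, the search of Fig. 1, with a suitable $N$, has the following properties.*

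1. *The total number of Metropolis steps is polynomial in $n$, $\ln(2\Delta/T_{\min})$ and $1/\delta$.*
2. *The law of the returned $S$ is within total variation distance $\delta$ of a distribution that gives mass at least $5/8$ to the feasible sets and is proportional to $e^{-f/T_{\min}}$ on them.*
3. *With probability at least $1-\delta$, the returned $\beta$ satisfies $\|\beta-\beta^*\|_\infty\le3n^2T_{\min}$.*

*In particular, if $f$ is integer-valued, $\Delta\ge1$, $T_{\min}=1/(n+2)$ and $\delta=1/20$, the returned set is an optimal solution of $(P)$ with probability at least $1/2$.*

*Proof* The number of rounds is $\Lambda=O\big(K\xi^{-1}(n+\ln(\Delta/T_{\min}))\big)$. Choose $N$ from Corollary 3.1 with

$$M=2e^6,\qquad\rho=\frac1{8n^2},\qquad\delta'=\frac{\delta\gamma}{2n\Lambda^2}.$$

This proves the first property.

*Part (a): the ideal search.* Its multipliers depend only on the draws $\zeta$. Conditionally on these draws, the states form a Markov chain with fixed parameters in each round. The uniform distribution is $M$-warm for the first round, where $T=\Delta$ and $\beta=0$.

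By Lemmas 4.1 and 4.2, Corollary 3.1 and induction, the law of the state after round $\tau$ is within $\tau\delta'$ of that round's Gibbs distribution. Since $\|\bar v-\mathbb E_\pi v\|_1\le2n$, the average in round $\tau$ satisfies

$$\mathbb E\|\bar v-\mathbb E_\pi v\|_1\le\delta'+2n(\tau-1)\delta'\le2n\Lambda\delta'. \tag{18}$$

The law of the final state is within $\Lambda\delta'\le\delta/2$ of a mixture of distributions $\pi_{T_{\min},\beta}$ with balanced $\beta$. Each gives mass at least $5/8$ to the feasible sets and is proportional to $e^{-f/T_{\min}}$ on them. The mixture has the same two properties. The final multipliers satisfy the bound of Lemma 4.1.

*Part (b): the actual search.* We couple it to the ideal search. As long as the two agree, they use the same Metropolis moves. Given the past, their update directions are uniform on two cubes of side $2\gamma$ whose centers differ by $\bar v-\mathbb E_\pi v$. These directions can be made equal except with probability at most $\|\bar v-\mathbb E_\pi v\|_1/(2\gamma)$. Each search still draws its own $\zeta$ uniformly given the past, so both have the correct law.

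By (18), the searches ever disagree with probability at most $n\Lambda^2\delta'/\gamma=\delta/2$. The second and third properties follow.

For the last assertion, the nonoptimal feasible sets have conditional Gibbs probability at most $2^ne^{-(n+2)}<0.08$. The success probability is thus at least $\frac58(0.92)-0.05>\frac12$. □

## 5 Conclusions

For M-convex objectives under cardinality constraints on disjoint classes, we have proved the mechanism that Chen and Chen proposed for extended duality search. Separate multipliers can make the Gibbs distribution mostly feasible without over-penalizing any constraint. Annealing then stays near equilibrium, and feedback from violations finds such multipliers. A single multiplier can be exponentially slower under every schedule.

Some restriction on the constraints is unavoidable. Two overlapping families of classes already express three-dimensional matching, so Theorem 4.1 cannot extend to them unless $\mathrm{NP}=\mathrm{RP}$. We have proved equilibration only from warm starts. Whether lean penalties also give an inverse-polynomial spectral gap remains open.

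## References

1. Alessandroni, E., et al.: Scalable determination of penalization weights for constrained optimizations on approximate solvers. arXiv:2604.02416 (2026)
2. Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C.: Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In: Proc. STOC (2019)
3. Anari, N., Oveis Gharan, S., Vinzant, C.: Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In: Proc. FOCS (2018)
4. Bertsekas, D.P.: The auction algorithm: a distributed relaxation method for the assignment problem. Ann. Oper. Res. **14**, 105–123 (1988)
5. Brändén, P., Huh, J.: Lorentzian polynomials. Ann. Math. **192**, 821–891 (2020)
6. Chen, Y., Chen, M.: Extended duality for nonlinear programming. Comput. Optim. Appl., DOI 10.1007/s10589-008-9208-3
7. Dolgopolik, M.V.: Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates. arXiv:2102.13632 (2021)
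8. Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. J. Econ. Theory **87**, 95–124 (1999)
9. Huang, B., Mohanty, S., Rajaraman, A., Wu, D.X.: Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. In: Proc. STOC (2025)
10. Jerrum, M., Sinclair, A.: Approximating the permanent. SIAM J. Comput. **18**, 1149–1178 (1989)
11. Jerrum, M., Sinclair, A., Vigoda, E.: A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM **51**, 671–697 (2004)
12. Morris, P.: The breakout method for escaping from local minima. In: Proc. AAAI (1993)
13. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
14. OpenAI: Preprint on approximate counting of common bases of two matroids (2026). Cited from memory and not verified
15. Röckner, M., Wang, F.-Y.: Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. **185**, 564–603 (2001)
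16. Sasaki, G.H., Hajek, B.: The time complexity of maximum matching by simulated annealing. J. ACM **35**, 387–403 (1988)
17. Wah, B.W., Chen, Y., Wang, T.: Simulated annealing with asymptotic convergence for nonlinear constrained optimization. J. Glob. Optim. **39**, 1–37 (2007)
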